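# The Cost of Repeated Variables in Derivative Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laud, Pankova and Pettai let a data owner describe privacy by a *composite norm*, a term of nested weighted $\ell_p$-norms. They calibrate noise to *derivative sensitivity*, the dual norm of the gradient of the query. If no variable is repeated in the term, the dual norm is again composite. We ask what happens when variables repeat.

Let the term have $m$ variables, each occurring at most $k$ times. We show that the best composite approximation of size $S$ to its dual loses a factor of $(m/\log S)^{(k-1)/(2k-1)}$ in the worst case. This is tight up to logarithmic factors, for every fixed $k$ and all sizes from quasi-polynomial to exponential. At quasi-polynomial size the loss is about $m^{1/3}$ for two occurrences and $m^{2/5}$ for three, and the exponent tends to $1/2$. The same factor is the cost of merging $k$ privacy policies into one composite norm.

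## 1 Introduction

Differential privacy (DP) can be defined with respect to any metric on databases [4]. A system that offers this freedom needs a language for writing metrics, and a method for turning a written metric into a noise level. Laud, Pankova and Pettai [12] provide both. Their metrics are composite norms. Their noise level comes from the dual norm of the gradient, which is obtained by replacing every exponent in the term by its conjugate. The result is a closed expression that a database engine can evaluate.

Conjugation is exact when the subterms use disjoint variables. The definition of composite norms, however, allows repetition, and Sec. 5.3 of [12] contains database norms with repeated variables. Repetition arises as soon as a table is grouped in two ways. For example, a change to a table of sales may count as small when it is small for each customer and also for each supplier. Each row then occurs twice in the norm.

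This raises the question studied here: *is the dual of a composite norm still composite, at least approximately and at the price of a longer term?*

We determine the trade-off between the length of the term and the quality of the approximation (Sec. 4). The upper bound covers all terms in which each variable occurs at most $k$ times, whatever their depth, weights and exponents. The lower bound holds already for a maximum of unweighted sums, against approximating terms of any depth, weights and exponents. With $O(\log m)$ occurrences, the dual of a short term can be as hard to approximate as an arbitrary absolute norm, up to logarithmic factors.

In Sec. 5 we apply these bounds to sensitivity queries and to the merging of policies. We also show that node privacy on a public graph has a short and accurate composite description exactly when the graph has small degeneracy.

## 2 Related Work

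Derivative sensitivity [12] is a continuous counterpart of the local and smooth sensitivity of Nissim et al. [13]. Data with several owners appear in node privacy [11] and in relational databases. DP4SQL [3] evaluates a query against the policy of each entity type separately and adds the largest of the resulting noises. We are not aware of earlier work on the size of terms for duals of composite norms.

Without any assumption on structure, square-root factors are the familiar limit of succinct approximation. This is the case for submodular and subadditive set functions [7, 2]. Our Lemma 1 adapts the greedy removal of large sets from Badanidiyuru et al. [2]. Andoni et al. [1] show that no fixed space of subexponential dimension, in particular no iterated $\ell_p$-product, contains all $m$-dimensional norms with distortion $m^{1/2-\Omega(1)}$. Their proof is an encoding argument. Such arguments do not apply here, because our hard norms have descriptions of nearly linear length.

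Our hard dual norms are values of fractional matching problems, and a composite norm with exponents $1$ and $\infty$ is a $(\max,+)$ formula with scalars. Jerrum and Snir [9] prove exponential lower bounds for exact $(\max,+)$ computation. Jukna and Seiwert [10] prove lower bounds for approximation, including for hypergraph matchings. Their circuits have no scalars, so they cannot average overlapping partial solutions. Hertrich and Stargalla [8] allow scalars and study exact computation. Boolean matching requires large monotone formulas [16] and circuits [5, 15]. We treat formulas only, but we allow scalars, all exponents and polynomially large approximation factors together, and our lower bound applies to any locally sparse hypergraph.

We use two more classical ideas: the evaluation of a formula with logarithmically many registers [6, 17], and Pyber's nested matchings [14].

## 3 Preliminaries

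### 3.1 Sensitivity and Differential Privacy

A database is a vector $x\in\mathbb R^E$, where $E$ is a set of at most $m$ sensitive *entries*. We write $1_Y$ for the indicator vector of $Y\subseteq E$, $|w|$ for the coordinatewise absolute value, and $w(Y)=\sum_{e\in Y}w_e$. The symbol $\log$ denotes the binary logarithm.

**Definition 1 (differential privacy, [4]).** A mechanism $\mathcal M$ is *$\varepsilon$-DP w.r.t. a norm $N$* if
$$\Pr[\mathcal M(x)\in O]\le \exp(\varepsilon N(x-x'))\,\Pr[\mathcal M(x')\in O]$$
for all $x,x'\in\mathbb R^E$ and all measurable $O$.

**Definition 2 (derivative sensitivity, [12]).** Let $N^*(w)=\max\{\langle w,x\rangle: N(x)\le1\}$ be the dual norm. The *derivative sensitivity* of a differentiable query $f$ is $\mathrm{DS}_f(x)=N^*(\nabla f(x))$.

The mechanism of [12] adds noise proportional to an upper bound $c$ on $\mathrm{DS}_f$ that is *$\beta$-smooth*, meaning that $c(x)\le\exp(\beta N(x-x'))\,c(x')$ for all $x,x'$.

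### 3.2 Composite norms

**Definition 3 (composite seminorm, [12]).** A *composite seminorm* is given by a term built from the expressions $|x_e|$ by positive scalings and by combinations $\|(N_1,\dots,N_j)\|_p$ with $1\le p\le\infty$.

The *size* of a term is its number of variable occurrences. The term is *read-$k$* if no variable occurs more than $k$ times. We regard the zero seminorm as composite, of size $0$.

**Fact 1.** A composite seminorm is *absolute*: $|x|\le|y|$ implies $N(x)\le N(y)$. A term of size $S\geq 1$ can be written as a binary tree with $S$ leaves of the form $\gamma|x_e|$, $\gamma>0$, and inner nodes of the form $\|(N_1,N_2)\|_p$. Replacing some leaves by zero gives a composite seminorm again.

**Fact 2 ([12], Sec. 4.2).** The dual of a read-once composite norm is a read-once composite norm. It is obtained by conjugating the exponents and inverting the scalings.

**Definition 4 (distortion).** For a norm $G$, let $\mathrm{dist}_S(G)$ be the infimum of all $D$ for which some composite norm $C$ of size at most $S$ satisfies $C\le G\le D\cdot C$.

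By rescaling $C$, we may equally ask for $G\le C\le D\cdot G$.

## 4 Duals of Composite Norms

### 4.1 The trade-off between size and distortion

Let $D_k(m,S)$ be the supremum of $\mathrm{dist}_S(N^*)$ over all read-$k$ composite norms $N$ on at most $m$ variables. By Fact 2, $D_1(m,m)=1$.

**Theorem 1.** Let $m\ge4$, $k\ge2$, $1\le\log S\le m$ and $\kappa=\frac{k-1}{2k-1}$. There are absolute constants $c,c'>0$, and a constant $c_k$ depending only on $k$, such that the following hold.

1. If $\log S\ge c_k\log^3m$, then
$$D_k(m,S)\le c_k(\log m)^{3/2}\Big(\frac m{\log S}\Big)^{\kappa}.$$
2. We have
$$D_k(m,S)\ge\frac{c}{k(k+\log m)}\Big(\frac m{\log S}\Big)^{\kappa}.$$
3. If $\log S\ge c'\log^3m$, then every absolute norm $N$ on at most $m$ variables satisfies $\mathrm{dist}_S(N^*)\le c'(\log m)^{3/2}\sqrt{m/\log S}$. On the other hand, $D_{\lceil\log m\rceil}(m,S)\ge c\,(\log m)^{-2}\sqrt{m/\log S}$.

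We prove the upper bounds in Sec. 4.2 and the lower bounds in Sec. 4.3 and 4.4. All lemmas are proved in App. A.

### 4.2 Approximating the dual norm

The first lemma reduces the task to sets with few entries.

**Lemma 1.** Let $N$ be an absolute norm with $N(1_{\{e\}})=1$ for all $e$. Let $r\ge1$ be an integer and let $b>0$. Suppose that for every $\lambda\ge1$ there is a composite seminorm $\Phi_\lambda$ of size at most $S_0$ such that

- (i) $\Phi_\lambda(w)\ge|w|(Y)$ whenever $|Y|\le r$ and $N(1_Y)\le\lambda$;
- (ii) $\Phi_\lambda\le b\lambda N^*$.

Then, with $J=\lceil\log 2m\rceil$, we have $\mathrm{dist}_{J(S_0+m)}(N^*)\le4J(m/r+b)$.

The second lemma says that a read-once norm can be checked in one pass over the entries with little memory.

**Definition 5 (ordered program).** An *ordered program* consists of an ordering $e_1,\dots,e_{|E|}$ of $E$ and a directed multigraph of *states* in layers $0,\dots,|E|$. The first and last layers are single states, the *source* and the *sink*. Each arc goes from some layer $i-1$ to layer $i$ and is labelled $\emptyset$ or $\{e_i\}$. The label of a path is the union of the labels of its arcs.

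**Lemma 2.** Let $N$ be a read-once composite seminorm and let $\lambda>0$. There is an ordered program with at most $Q=(m+1)(4m+1)^{\log m}$ states and the following two properties. Every $Y$ with $N(1_Y)\le\lambda$ labels a source–sink path. Every label $Y$ of such a path has $N(1_Y)\le2\lambda$.

A read-$k$ norm gives $k$ programs, which read the entries in unrelated orders. We halve the set $Y$ repeatedly, taking the programs in turn. A halving costs nothing in the program used for it, and a factor of two in each of the others.

*Proof of the upper bounds in Theorem 1.* Rescaling the coordinates changes neither sizes nor distortions, so we assume $N(1_{\{e\}})=1$ for all $e$. Put
$$L=\Big\lfloor\frac{\log S}{4\log(m+1)}\Big\rfloor .$$
Then $1\le L\le m$, $\;L(m+1)^L\le\sqrt S$, and $m/L=O(m\log m/\log S)$.

Let $N$ be read-$k$. Number the occurrences of each variable, and let $N_j$ be the read-once seminorm that keeps only the $j$-th occurrences. Treating the occurrences as independent variables, monotonicity and the triangle inequality give
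$$N_j\le N\le N_1+\dots+N_k .$$
Fix $\lambda$, and take the program of Lemma 2 for each $N_j$.

A *segment* of a program is a pair of states $I=(s,s')$ joined by a path, possibly of length zero. A set *fits* $I$ if it is contained in the label of a path from $s$ to $s'$. Subsets of a fitting set also fit. A *split* of $I$ is a pair of segments $I'=(s,s'')$ and $I''=(s'',s')$. Concatenating and cutting paths gives two properties.

- (A) If $Y'$ fits $I'$ and $Y''$ fits $I''$, then $Y'$ and $Y''$ are disjoint and their union fits $I$.
- (B) If $Y$ fits $I$ and $|Y|\le2q$ for an integer $q$, then $Y$ is the disjoint union of two sets of size at most $q$ that fit the two parts of some split of $I$.

Let $\mathbf I=(I_1,\dots,I_k)$ consist of one segment of each program. Define
$$\Phi^0_{\mathbf I}(w)=\max\{|w|(Y): |Y|\le L,\ Y\text{ fits every }I_j\}.$$
For $i\ge1$, take $j\in\{1,\dots,k\}$ with $j\equiv i \pmod k$, and define
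$$\Phi^i_{\mathbf I}=\max_{\text{splits }(I',I'')\text{ of }I_j}\big(\Phi^{i-1}_{\mathbf I'}+\Phi^{i-1}_{\mathbf I''}\big),$$
where $\mathbf I'$ and $\mathbf I''$ arise from $\mathbf I$ by replacing $I_j$ with $I'$ and $I''$. This is a composite seminorm of size at most $(2Q)^iL(m+1)^L$.

Let $i_j$ count the numbers in $\{1,\dots,i\}$ that are congruent to $j$ modulo $k$. We claim the following.

- (a) If $Y$ fits every $I_j$ and $|Y|\le2^iL$, then $\Phi^i_{\mathbf I}(w)\ge|w|(Y)$.
- (b) For each $w$ there is a vector $z$ with $\Phi^i_{\mathbf I}(w)=\langle|w|,z\rangle$ such that, for every $j$, $z$ is a sum of $2^{i-i_j}$ indicators of sets fitting $I_j$.

Both claims are clear for $i=0$. Claim (a) follows by induction from (B). For (b), take a maximizing split and let $z=z'+z''$, where $z'$ and $z''$ come from the induction hypothesis. For the index $j$ that was split, $z'$ and $z''$ are sums of $2^{i-i_j}$ indicators each, and we join these in pairs by (A). For any other index $j$, they are sums of $2^{i-1-i_j}$ indicators each, and we keep all of them.

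Let $t=2^h$ be the least power of two with $t^{2k-1}\ge m/L$. Let $\Phi_\lambda=\Phi^{kh}_{\mathbf I}$, where each $I_j$ runs from source to sink. By (a), condition (i) of Lemma 1 holds with $r=t^kL$. The vector $z$ of (b) has $N_j(z)\le2\lambda t^{k-1}$ for all $j$, so $N(z)\le2k\lambda t^{k-1}$. Hence (ii) holds with $b=2kt^{k-1}$.

Since $m/r\le t^{k-1}\le2^{k-1}(m/L)^\kappa$, Lemma 1 gives distortion at most
$$4J(2k+1)2^{k-1}(m/L)^\kappa ,$$
which is within the stated bound because $\kappa<1/2$. The size is at most $2Jm(2Q)^{kh}\sqrt S$. As $h\le1+\log m$ and $\log Q=O(\log^2m)$, this is at most $S$ when $\log S\ge c_k\log^3m$. This proves part 1.

For an arbitrary absolute norm, take $t=\lceil\sqrt{m/L}\,\rceil$ and
$$\Phi_\lambda(w)=t\cdot\max\{|w|(Y):|Y|\le L,\ N(1_Y)\le\lambda\}.$$
Lemma 1 applies with $r=tL$, $b=t$ and $S_0\le\sqrt S$, and gives the upper bound of part 3. ∎

### 4.3 Composite norms on sparse ownership structures

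**Definition 6 (ownership structure).** An *ownership structure* assigns to each entry $e$ a nonempty set of *owners* from a finite set $V$. We denote this set by $e$ as well; different entries may have the same owners. Let $\sigma_v$ be the indicator vector of the entries owned by $v$. Let $E(A)$ be the set of entries whose owners all lie in $A$. For $a,d>0$, the structure is *$(a,d)$-sparse* if $|E(A)|\le d|A|$ whenever $|A|\le a$.

The next theorem is the core of the lower bound. A short term that is small on the entries of each owner must also be small on a sparse random set of entries.

**Theorem 2.** Take an $(a,d)$-sparse ownership structure with $a\le|V|$. Let $C$ be a composite seminorm of size $S\ge1$ with $C(\sigma_v)\le1$ for all $v$. Let $X$ contain each entry independently with probability $\rho$. Then
$$\mathbb E\,C(1_X)\le280\,|V|\Big(\rho d+\frac{\log2S}{a}\Big).$$

The proof uses a closure operation. For $|H|\le a$ put $\pi(H)=2|H|-|E(H)|/d$. Sparsity gives $\pi(H)\ge|H|$. Let $\mathrm{cl}(H)$ be a fixed minimizer of $\pi$ among the supersets of $H$ of size at most $a$.

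**Lemma 3.** Let $H$ be the closure of some set. Let $H\subseteq H'$ with $|H'|\le a$, and let $\delta$ be a nonnegative function on $H'\setminus H$. Then
$$\sum_{e\in E(H')\setminus E(H)}\ \min_{v\in e\setminus H}\delta(v)\le2d\,\|\delta\|_1 .$$

The idea is to walk down the tree of $C$ and record the owners that have at some point held a large share of the current subterm. An entry is charged once all its owners are recorded. The recorded sets are small and depend only on the path, so they contain few entries of $X$. The difficulty is that a share can jump from tiny to large in one step. We charge such a jump to the drop of the same share in the sibling subterm.

*Proof of Theorem 2.* Write $C$ as a binary tree, and let $C_u$ be the subterm at node $u$. Put $\theta=14/a$ and
$$R_u=\sum_vC_u(\sigma_v)>0,\qquad Z_u(v)=\frac{C_u(\sigma_v)}{R_u},\qquad A_u=\{v:Z_u(v)>\theta\}.$$
Then $Z_u$ is a probability vector, and monotonicity gives
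$$C_u(1_{\{e\}})\le R_uZ_u(v)\qquad\text{for }v\in e.\tag{1}$$

*Step 1: an exploration that does not depend on $X$.* From each starting node $o$ we explore a part of its subtree. Each visited node $u$ receives sets $K_u\subseteq H_u\subseteq V$ and nonnegative vectors $\ell_u\in\mathbb R^V$ and $\omega_u\in\mathbb R^E$. We start with
$$K_o=A_o,\qquad H_o=\mathrm{cl}(A_o),\qquad\ell_o=0,\qquad\omega_o=\theta\,1_{E(H_o)}.$$
The *potential* of a visited node is
$$g_u=\theta|K_u|+\sum_{v\in H_u}\ell_u(v)+\sum_{v\notin H_u}\big(2\ell_u(v)+3Z_u(v)\big).$$
Note that $g_o\le3$. The exploration stops at $u$ if $u$ is a leaf or $g_u>6$. Otherwise it visits both children of $u$, which we call $1$ and $2$. For $i=1,2$ put
$$F_i=\{v\notin H_u:Z_i(v)+\ell_u(v)>\theta\},\qquad K_i=K_u\cup F_i,$$
$$H_i=\mathrm{cl}(H_u\cup F_i),\qquad E_i=E(H_i)\setminus E(H_u).$$
For $\{i,j\}=\{1,2\}$, let $\delta_j(v)=\max\{Z_u(v)-Z_j(v),0\}$ if $v\in H_i\setminus H_u$, and $\delta_j(v)=0$ otherwise. Put
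$$\ell_j=\ell_u+\delta_j,\qquad\omega_j=\omega_u+\theta\,1_{E_j}+\sum_{e\in E_i}\Big(\min_{v\in e\setminus H_u}\delta_j(v)\Big)1_{\{e\}} .$$

**Lemma 4.** All closures in the exploration are defined. At every visited node $u$ we have $Z_u(v)+\ell_u(v)\le\theta$ for $v\notin H_u$, and hence $A_u\subseteq H_u$. Moreover, $\|\omega_u\|_\infty\le2\theta$ and $\|\omega_u\|_1\le28d$.

*Step 2: the random set.* All explorations together produce at most $4S^2$ vectors $\omega$. Let $B$ be the largest value of $\omega(X)$ among them. Since $\exp(y)\le1+2y$ on $[0,1]$, Lemma 4 gives, for each such vector,
$$\mathbb E\exp\frac{\omega(X)}{2\theta}\le\exp\frac{56\rho d}{2\theta}.$$
Summing over the vectors and applying Jensen's inequality, we get
$$\mathbb E\,B\le56\rho d+4\theta\ln2S.\tag{2}$$

*Step 3: a bound for fixed $X$.* Let
$$T=\max_u\frac{C_u(1_{X\setminus E(A_u)})}{R_u},$$
where $u$ ranges over all nodes. Consider the exploration from a node $o$ attaining this maximum. For a visited node $u$ put
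$$\varphi_u=\frac{C_u(1_{X\setminus E(H_u)})}{R_u}+\omega_u(X).$$
We prove, by induction from the bottom of the explored tree, that
$$\varphi_u\le2B+\theta+Tg_u/6.\tag{3}$$

If $u$ is a leaf, the first summand of $\varphi_u$ vanishes unless the entry of that leaf has an owner outside $H_u$. In that case it is at most $\theta$, by (1) and Lemma 4. If $g_u>6$, then $A_u\subseteq H_u$ gives $\varphi_u\le T+B$. So (3) holds wherever the exploration stops.

Now let both children of $u$ be visited. Write $C_u=\|(C_1,C_2)\|_p$ and $y=1_{X\setminus E(H_u)}$. Choose a nonnegative pair $(\mu_1,\mu_2)$ in the unit ball of the dual of $\ell_p$ such that $C_u(y)=\mu_1C_1(y)+\mu_2C_2(y)$. Put $P_i=\mu_iR_i/R_u$. Hölder's inequality, applied at each $\sigma_v$, gives
$$P_1Z_1+P_2Z_2\le Z_u.\tag{4}$$
In particular, $P_0=1-P_1-P_2$ is nonnegative.

Let $\{i,j\}=\{1,2\}$, $e\in E_i$ and $v\in e\setminus H_u$. By (1), (4) and Lemma 4,
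$$\begin{aligned}\frac{\mu_iC_i(1_{\{e\}})}{R_u}\le P_iZ_i(v)&\le(1-P_j)Z_u(v)+P_j\big(Z_u(v)-Z_j(v)\big)\\&\le(P_i+P_0)\theta+P_j\delta_j(v).\end{aligned}$$
We take the owner $v$ that minimizes $\delta_j(v)$, and substitute this bound into the triangle inequality
$$C_i(y)\le C_i(1_{X\setminus E(H_i)})+\sum_{e\in X\cap E_i}C_i(1_{\{e\}}).$$
By the definition of $\omega_1$ and $\omega_2$, the result is
$$\begin{aligned}\varphi_u&\le P_1\varphi_1+P_2\varphi_2+P_0\big(\omega_u(X)+\theta|X\cap E_1|+\theta|X\cap E_2|\big)\\&\le P_1\varphi_1+P_2\varphi_2+2P_0B.\end{aligned}\tag{5}$$

Next we check, owner by owner, that
$$P_1g_1+P_2g_2\le g_u.\tag{6}$$
An owner in $H_u$ contributes equally to $g_u$, $g_1$ and $g_2$. Fix $v\notin H_u$ and omit it from the notation. It contributes $2\ell_u+3Z_u$ to $g_u$. If $v\in H_i$, its contribution to $g_i$ is at most $2\ell_u+Z_i+\delta_i$, because $\theta<Z_i+\ell_u$ on $F_i$. If $v\notin H_i$, its contribution is $2\ell_u+3Z_i+2\delta_i$. By (4),
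$$P_i(Z_i+\delta_i)\le P_i\max\{Z_i,Z_u\}\le Z_u .$$
It remains to show that the terms other than $2\ell_u$, weighted by $P_1$ and $P_2$, add up to at most $3Z_u$.

- If $v$ lies in neither $H_1$ nor $H_2$, then $\delta_1=\delta_2=0$ and (4) applies.
- If $v$ lies in both, the sum is at most $2Z_u$.
- If $v$ lies in $H_i$ only, then $\delta_i=0$, and the sum is at most $P_iZ_i+P_jZ_j+2P_j(Z_j+\delta_j)\le3Z_u$.

This proves (6). Together, (5) and (6) complete the induction for (3).

By (1), each $e\in E(H_o)\setminus E(A_o)$ satisfies $C_o(1_{\{e\}})\le\theta R_o$. Hence $T\le\varphi_o$. Now (3) and $g_o\le3$ give $T\le2B+\theta+T/2$, that is,
$$T\le4B+2\theta.$$

*Step 4: the root.* Let $u$ be the root. Then $R_u\le|V|$, and $C(1_{\{e\}})\le1$ for all $e$. The exploration started at $u$ shows that $\theta|X\cap E(A_u)|\le B$. Since $1/\theta\le|V|$,
$$C(1_X)\le TR_u+|X\cap E(A_u)|\le|V|(5B+2\theta).$$
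Taking expectations and using (2) finishes the proof. ∎

### 4.4 Norms with hard duals

The *load norm* of an ownership structure is
$$\Lambda(x)=\max_{v\in V}\sum_{e\ni v}|x_e| .$$
If every entry has at most $k$ owners, this is a read-$k$ composite norm.

**Corollary 1.** Take an $(a,d)$-sparse structure with $a\le|V|$, in which every entry has at most $k$ owners and every owner has at most $\Delta$ entries. Then
$$\mathrm{dist}_S(\Lambda^*)\ge\frac{|E|}{1120\,k\Delta|V|}\Big(\frac d{2k\Delta}+\frac{\log2S}a\Big)^{-1}.$$

*Proof.* Suppose that $C\le\Lambda^*\le D\cdot C$. Then $C(\sigma_v)\le\Lambda^*(\sigma_v)\le1$. Take $\rho=1/(2k\Delta)$, and let $Y$ consist of the entries of $X$ that share no owner with another entry of $X$. Since $\Lambda(1_Y)\le1$, we have $\Lambda^*(1_X)\ge|Y|$. Therefore
$$D\cdot\mathbb E\,C(1_X)\ge\mathbb E|Y|\ge|E|\rho(1-k\Delta\rho)=\frac{|E|}{4k\Delta},$$
and Theorem 2 gives the claim. ∎

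**Lemma 5.** Let $k\ge2$ and $n,\Delta\ge1$ be integers, and let $V$ be the disjoint union of sets $V_1,\dots,V_k$ of size $n$. There is a structure with $n\Delta$ entries in which every entry has exactly one owner in each $V_j$ and every owner has $\Delta$ entries, and which is $(a,d)$-sparse for
$$a=\frac{n}{27\,\Delta^{1/(k-1)}},\qquad d=\lceil\log3kn\rceil .$$

*Proof of the lower bounds in Theorem 1.* Apply Lemma 5 with $\Delta=\lfloor(m/\log S)^\kappa\rfloor$ and $n=\lfloor m/\Delta\rfloor$. The structure has at most $m$ entries. We have $n\ge m/(2\Delta)$ and $m\ge\Delta^{2+1/(k-1)}\log S$. Hence $a\ge\Delta\log S/54$, and so $(\log2S)/a\le108/\Delta$. Since $|E|/(\Delta|V|)=1/k$, Corollary 1 gives
$$\mathrm{dist}_S(\Lambda^*)\ge\frac{\Delta}{1120\,k\,(d/2+108k)} .$$
Here $d=O(k+\log m)$ and $\Delta\ge\frac12(m/\log S)^\kappa$. This proves part 2.

For $k=\lceil\log m\rceil$, the identity $\kappa=\frac12-\frac1{4k-2}$ gives $(m/\log S)^\kappa\ge\frac12\sqrt{m/\log S}$. This proves the lower bound of part 3. ∎

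## 5 Application to SQL Queries

The structure of Lemma 5 is a table with one sensitive numeric column and $k$ public foreign keys. In Sec. 5.1 and 5.2 we use the table from the last proof, and $D$ denotes the lower bound in part 2 of Theorem 1.

### 5.1 The sensitivity query

Let the database norm $N$ be read-$k$. Part 1 of Theorem 1 gives a term $C\ge N^*$, built from sums, maxima and scalings, that overestimates $N^*$ by at most the stated factor. Suppose that $c_e$ is a $\beta$-smooth upper bound on $|\partial f/\partial x_e|$ for each $e$. Since $C$ is monotone and homogeneous, $C((c_e(x))_{e\in E})$ is a $\beta$-smooth upper bound on $\mathrm{DS}_f$. It can be used directly in the mechanism of [12].

Conversely, let the database norm be $\Lambda$ and let the query be `SELECT SUM(w*x)`, where `w` is a public column. The derivative sensitivity is $\Lambda^*(w)$. Suppose that an analyser, without seeing this column, outputs a composite norm of size at most $S$ in $w$ as a valid bound. Then for some contents of the column, its bound is at least $D$ times too large.

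### 5.2 Merging several policies

Suppose that $k$ parties state read-once composite norms $N_1,\dots,N_k$ for the same data. By chaining Definition 1, a mechanism is $\varepsilon$-DP w.r.t. all of them exactly when it is $\varepsilon$-DP w.r.t.
$$G(x)=\min\{N_1(z_1)+\dots+N_k(z_k):z_1+\dots+z_k=x\}.$$
A single norm $C$ can safely replace the $k$ policies if $C\le G$.

By Fact 2, $G^*=\max_jN_j^*$ is a read-$k$ composite norm. Hence $\mathrm{dist}_S(G)\le D_k(m,S)$. For the matching lower bound, take the policies
$$N_j(x)=\sum_{v\in V_j}\max_{e\ni v}|x_e| ,$$
where $N_j$ protects all rows that share a value of the $j$-th key. Then $G=\Lambda^*$, and the loss affects every mechanism.

**Corollary 2.** For these policies, let $C\le G$ be a composite norm of size at most $S$. There is a linear query with two properties. Laplace noise of mean absolute value $1/\varepsilon$ makes it $\varepsilon$-DP w.r.t. every $N_j$. Every mechanism that is $\varepsilon$-DP w.r.t. $C$ has mean absolute error at least $D/(6\varepsilon)$ on some database.

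*Proof.* Choose $x$ with $C(x)=1/\varepsilon$ and $G(x)\ge D/\varepsilon$. Choose $w$ with $G^*(w)=1$ and $\langle w,x\rangle=G(x)$. The query $\langle w,\cdot\rangle$ has sensitivity $1$ w.r.t. $G$, which gives the first property. If $\mathcal M$ is $\varepsilon$-DP w.r.t. $C$, then
$$\mathbb E|\mathcal M(0)|+\mathbb E|\mathcal M(x)-G(x)|\ge\tfrac13\,\mathbb E\big(|\mathcal M(0)|+|\mathcal M(0)-G(x)|\big)\ge\frac D{3\varepsilon}.$$
One of the two errors is at least half of this. ∎

Policies should therefore be kept separate. Their joint derivative sensitivity is exactly $\max_jN_j^*(\nabla f)$.

### 5.3 Node privacy

Let the entries be the edge weights of a public simple graph, each owned by its two endpoints. The unit ball of $\Lambda^*$ is the convex hull of all $z$ with $|z|\le\sigma_v$ for some $v$. So $\Lambda^*$ is the largest norm that protects bounded changes to all edges at one node. Recall that the *degeneracy* of a graph is the largest minimum degree of a subgraph.

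**Theorem 3.** Let the graph have $n$ nodes and degeneracy $\alpha\ge1$, and let $S\ge\max\{|E|,2\}$. For an absolute constant $c>0$,
$$c\sqrt{\frac{\alpha}{\log n\,\log S}}\le\mathrm{dist}_S(\Lambda^*)\le\alpha+1 .$$

The proof is in App. A. Thus a family of graphs admits terms of polynomial size and polylogarithmic distortion if and only if its degeneracy is polylogarithmic.

## 6 Limitations and Future Work

Our lower bounds concern terms. They do not restrict an analyser that computes $N^*$ by convex optimization. If subterms may be shared, an expression with $s$ wires and depth $h$ unfolds into a term of size at most $s^h$. Our bounds then hold with $h\log s$ in place of $\log S$, which is weak for very deep expressions.

The upper bound needs quasi-polynomial size, and we do not know whether polynomial size suffices for all read-$k$ norms. Logarithmic factors separate the two sides of Theorem 1. The tables attaining the lower bound are chosen at random. We have not implemented the construction.

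## 7 Conclusion

The conjugation rule behind derivative sensitivity depends on each variable being used once. With $k$ uses, the unavoidable loss in any composite replacement has exponent $(k-1)/(2k-1)$. Depth, weights and exponents other than $1$ and $\infty$ do not change this exponent, whether they appear in the given norm or in the approximating term. A table with $k$ foreign keys is already a worst case.

## A Postponed Proofs

### A.1 Proof of Lemma 1

For each $\lambda\in\{2,4,\dots,2^J\}$, choose a maximal family of disjoint $r$-element sets $Y$ with $N(1_Y)\le\lambda$. Its union $U_\lambda$ satisfies $N(1_{U_\lambda})\le\lambda m/r$. Put
$$C(w)=\max_\lambda\frac{|w|(U_\lambda)+\Phi_\lambda(w)}{\lambda}.$$
This term has size at most $J(S_0+m)$, and $C\le(m/r+b)N^*$ by (ii).

If $N(1_Y)\le\lambda$, then maximality gives $|Y\setminus U_\lambda|<r$. By (i), it follows that $|w|(Y)\le\lambda C(w)$.

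Choose $x\ge0$ with $N(x)\le1$ and $\langle|w|,x\rangle=N^*(w)$. The normalization gives $x_e\le1$ and $|w_e|\le N^*(w)$. Hence the entries with $x_e\le2^{-J}$ contribute at most $N^*(w)/2$ to the inner product. The other entries fall into the sets $Y_i=\{e:2^{-i}<x_e\le2^{1-i}\}$ for $1\le i\le J$, and $N(1_{Y_i})\le2^i$. Therefore
$$\tfrac12N^*(w)\le\sum_{i=1}^J2^{1-i}|w|(Y_i)\le2J\,C(w).$$
So $C$ is a norm with $N^*\le4J\,C$. ∎

### A.2 Proof of Lemma 2

Variables that do not occur in $N$ are read first and ignored. This also settles the case $N=0$.

Evaluate the binary tree of $N$ at $1_Y$, rounding the value of each node up to a multiple of $\eta=\lambda/(2m)$. The error at a node is at most $\eta$ plus the errors at its children. There are fewer than $2m$ nodes, so the result lies between $N(1_Y)$ and $N(1_Y)+\lambda$. Computed values do not decrease towards the root. We abort as soon as a value exceeds $2\lambda$. Thus we never abort if $N(1_Y)\le\lambda$, and we always abort if $N(1_Y)>2\lambda$.

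Perform the evaluation depth first, entering the child with more leaves first. Just before a leaf is read, we store one value for each ancestor whose second child contains that leaf, namely the value of its first child. Passing to a second child at least halves the number of leaves, so at most $\log m$ values are stored. Each lies in $\{0,\eta,\dots,4m\eta\}$.

The states of a layer are the possible tuples of stored values. The arcs are the steps that read one entry and do not abort, labelled according to whether that entry is in $Y$. We merge the last layer into one sink. There are at most $m+1$ layers, which gives the bound $Q$. ∎

### A.3 Proof of Lemma 3

For $\tau\ge0$ let $W_\tau=\{v\in H'\setminus H:\delta(v)>\tau\}$. Since $H$ is a closure, $\pi(H\cup W_\tau)\ge\pi(H)$. This means that
$$|E(H\cup W_\tau)|-|E(H)|\le2d\,|W_\tau| .$$
The left side counts the entries $e\in E(H')\setminus E(H)$ with $\min_{v\in e\setminus H}\delta(v)>\tau$. Integration over $\tau$ gives the claim. ∎

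### A.4 Proof of Lemma 4

We prove four invariants by induction along the exploration.

1. $\pi(H_u)\le2|K_u|$ and $\|\ell_u\|_1\le7$.
2. $Z_u(v)+\ell_u(v)\le\theta$ for $v\notin H_u$.
3. $\omega_u(e)\le\ell_u(v)$ for $v\in e\setminus H_u$, and $\omega_u(e)\le2\theta$ for all $e$.
4. $\|\omega_u\|_1\le\theta|E(H_u)|+2d\|\ell_u\|_1$.

At the starting node, $|A_o|\le1/\theta\le a$, so the closure is defined. All four invariants hold there. Now let $u$ be a node whose children are visited. Since $g_u\le6$, we have $\theta|K_u|+\|\ell_u\|_1\le6$.

*Invariant 1.* Summing the defining inequality of $F_i$ gives $\theta|F_i|\le1+\|\ell_u\|_1$, so $\theta|K_i|\le7$. As $|H_u|\le\pi(H_u)\le2|K_u|$, we get
$$|H_u\cup F_i|\le2|K_i|\le14/\theta=a .$$
Thus $H_i$ is defined, and $\pi(H_i)\le\pi(H_u\cup F_i)\le\pi(H_u)+2|F_i|\le2|K_i|$. Also $\delta_j\le Z_u$, so $\|\ell_j\|_1\le7$.

*Invariant 2.* If $v\notin H_j$, then $v\notin H_u$ and $v\notin F_j$. Hence
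$$Z_j(v)+\ell_j(v)\le\max\{Z_j(v),Z_u(v)\}+\ell_u(v)\le\theta .$$

*Invariant 3.* If $v\in e\setminus H_j$, then $e\notin E_j$ and $v\notin H_u$. So $\omega_j(e)\le\omega_u(e)+\delta_j(v)\le\ell_j(v)$. For the second bound, $\omega_j(e)=\omega_u(e)$ if $e\in E(H_u)$. Otherwise take $v\in e\setminus H_u$. Then $\omega_j(e)\le\ell_u(v)+\theta+Z_u(v)\le2\theta$.

*Invariant 4.* Lemma 3, with $H=H_u$ and $H'=H_i$, gives
$$\|\omega_j\|_1\le\|\omega_u\|_1+\theta|E_j|+2d\|\delta_j\|_1 .$$

Finally, sparsity and invariants 1 and 4 give $\|\omega_u\|_1\le\theta da+14d=28d$. ∎

### A.5 Proof of Lemma 5

Let the entries be the tuples of $\Delta$ independent, uniformly random perfect matchings of $V_1\times\dots\times V_k$. Only sparsity needs to be checked.

Call a pair (index of a matching, tuple) a *candidate*. One matching contains $q$ given tuples with probability either $0$ or $((n-q)!/n!)^{k-1}$. Since $n!/(n-q)!\ge(n!)^{q/n}\ge(n/3)^q$, any $q$ given candidates are all present with probability at most $(3/n)^{(k-1)q}$.

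A set $A$ of size $s$, with $1\le s\le a$, contains at most $\Delta s^k$ candidates. Hence
$$\Pr[\,|E(A)|\ge ds\,]\le\binom{\Delta s^k}{ds}\Big(\frac3n\Big)^{(k-1)ds}\le\Big(3^k\Delta\big(\tfrac sn\big)^{k-1}\Big)^{ds}\le3^{(3-2k)ds}\le(3kn)^{-s}.$$
There are at most $(kn)^s$ sets of size $s$. So sparsity fails with probability at most $\sum_{s\ge1}3^{-s}=1/2$. ∎

### A.6 Proof of Theorem 3

For the upper bound, order the nodes so that each has at most $\alpha$ later neighbours. Assign each edge to its later endpoint, and put
$$C(x)=\sum_v\ \max_{e\text{ assigned to }v}|x_e| ,$$
where an empty maximum is zero. The triangle inequality gives $\Lambda^*\le C$. Also $C(\sigma_v)\le\alpha+1$ for all $v$. By the description of the unit ball of $\Lambda^*$, this implies $C\le(\alpha+1)\Lambda^*$.

For the lower bound, put $q=\lceil\alpha/2\rceil$ and $\Delta=\lfloor q/\lceil\log n\rceil\rfloor$. We may assume $\Delta\ge\log S$, since otherwise the claim follows from $\mathrm{dist}_S\ge1$.

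A maximum cut in a subgraph of minimum degree $\alpha$ is a bipartite graph of minimum degree at least $q$. Let $W_0$ be its larger side. Following Pyber [14], we remove matchings $M_1,\dots,M_q$ from this graph. Let $\Gamma$ denote neighbourhoods in the current graph. At step $i$, choose a minimal nonempty $W_i\subseteq W_{i-1}$ with $|\Gamma(W_i)|\le|W_i|$. Such a set exists, because $W_{i-1}$ satisfies the inequality. All degrees are still positive, so minimality implies Hall's condition for $W_i$. Hence there is a perfect matching $M_i$ between $W_i$ and $\Gamma(W_i)$, and we remove its edges.

The node sets of these matchings are nested. Group the first $\Delta\lceil\log n\rceil$ matchings into consecutive blocks of $\Delta$. Their sizes lie between $1$ and $n/2$, so in some block the last matching is at least half as large as the first. The union of this block is a graph on a node set $V'$, with maximum degree $\Delta$ and at least $\Delta|V'|/4$ edges.

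The restriction of $\Lambda^*$ to the edges of this graph is the dual of its own load norm, and restriction does not increase $\mathrm{dist}_S$. Every simple graph is $(a,a)$-sparse for all $a$. Take $a=\sqrt{\Delta\log S}\le\Delta\le|V'|$. Corollary 1, with $k=2$ and $d=a$, gives
$$\mathrm{dist}_S(\Lambda^*)=\Omega\big(\sqrt{\Delta/\log S}\big).$$
Since $\Delta=\Omega(\alpha/\log n)$, the claim follows. ∎
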